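# THE WORST-CASE CONVERGENCE RATE OF THE ITERATES OF KERNEL-BASED INTERIOR POINT METHODS FOR SEMIDEFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complexity bounds for kernel-based primal-dual interior point methods control the duality gap. We ask whether the step-sizes can be chosen so that the iterates themselves converge, and how fast. Fix a $C^3$ kernel function, such as the hyperbolic or the logarithmic one, and fix the barrier update parameter. For thresholds up to a small constant multiple of the matrix order, we construct semidefinite problems, without strict complementarity, on which any outer iteration with $L$ inner iterations moves the iterates by at least $c/L$ along the optimal face, whatever the step-sizes. On these problems, no step-size rule with $O(\log\frac1\varepsilon)$ iterations makes the sequence of all inner iterates converge, and no rule gives an error $o(1/N)$ after $N$ iterations. Both statements are sharp for kernels satisfying the standard condition $v\psi''(v)>\psi'(v)$. For such kernels, diminishing step-sizes give convergence on every strictly feasible primal-dual pair, and a suitable schedule gives the error $O(1/N)$.

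**Keywords.** Convergence of iterates; Hyperbolic kernel function; Interior point methods; Lower bound; Semidefinite optimization.

**2020 MSC.** 90C22, 90C51.

## 1. Introduction

Many primal-dual interior point methods (IPMs) for linear optimization (LO) and semidefinite optimization (SDO) are specified by a kernel function. Peng et al. [14] introduced this approach for self-regular functions. Bai et al. [1] widened the class of kernels, and Wang et al. [18] treated SDO with a kernel that is not self-regular. Recently, Wu and Zhang [19] carried the hyperbolic kernel of Guerdouh et al. [7] over to SDO and obtained the large-update bound $O(pn^{\frac{p+2}{2(p+1)}}\log\frac n\varepsilon)$. Their algorithm leaves the step-size open: the analysis uses a small default value, and the experiments use the constant $0.5$.

Such bounds concern the duality gap. If the optimal solution is not unique, they do not say whether the iterates approach a single solution. This situation already occurs in [19, Example 4.1], where every primal feasible point is optimal.

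For LO and monotone complementarity problems, convergence of the iterates was proved for several Newton-direction methods by Tapia et al. [16], Bonnans and Gonzaga [3], and Gonzaga and Tapia [6]. For SDO, Luo et al. [10] analyzed local convergence under strict complementarity and with shrinking neighborhoods. Without strict complementarity, the central path still converges [8], at a Hölder rate [2]. In that setting, Mohammad-Nezhad et al. [11] recently obtained superlinear convergence of the gap and of the vanishing blocks for a higher-order method, under a regularity condition. On the negative side, Monteiro and Wright [12] showed that degeneracy can prevent superlinear convergence, and the lower bounds in [4, 17] concern the number of iterations needed to reduce the gap. We know of no earlier lower bound, valid for all step-sizes, that excludes linear convergence of the iterates of these methods.

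In this paper, we determine the best rate that a choice of step-sizes can guarantee. Throughout, the sequence of iterates includes all inner iterates.

- Fix any $C^3$ kernel and any update parameter $\theta$. We construct problems of arbitrarily large order $n$ on which, for thresholds $\tau\le c(\psi,\theta)n$, the iterates can converge only if the number of inner iterations per update tends to infinity. Moreover, their error is never $o(1/N)$ (Theorem 4.5).
- If $v\psi''(v)>\psi'(v)$, then on every strictly feasible primal-dual pair the iterates can be made to converge at the cost of an arbitrarily slowly growing factor in the iteration count. The error $O(1/N)$ is also attainable, with constants depending on the problem (Theorem 3.3).

In particular, the algorithm of [19] can have a divergent sequence of iterates, both with the default step-size and with exact line search. The lower bound also covers the classical Nesterov–Todd (NT) direction.

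The construction has two parts. One part moves along the optimal face unless the steps are small. It uses a repeated constraint, as in [4], and the second-order error of a degenerate product, as in [12]. The other part converts the errors of small steps into motion along the optimal face. It links $2\times2$ blocks so as to produce fractional exponents, a device familiar from Sturm [15]. Its linearization is strongly observable in the sense of control theory [9], and we absorb the nonlinear terms by an iteration of De Giorgi type [5].

We close this section with notation. We use the trace inner product and the Frobenius norm. The symbol $\oplus$ denotes a block-diagonal sum, and $[a,b,c]$ denotes the matrix $\begin{pmatrix}a&b\\ b&c\end{pmatrix}$. Positive constants $c,C$ may change from line to line.

## 2. Preliminaries

### 2.1. Kernel function

**Definition 2.1.** A kernel function is a $C^3$ function $\psi:(0,\infty)\to[0,\infty)$ with $\psi''>0$, $\psi(1)=\psi'(1)=0$, and $\psi(v)\to\infty$ as $v\to0$ and as $v\to\infty$. The associated barrier function is $\Psi(V)=\operatorname{tr}\psi(V)$.

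We put
$$g(u)=\frac{\psi'(\sqrt u)}{\sqrt u},\qquad r(u)=ug(u).$$
Both functions are $C^2$, vanish at $1$, and are positive on $(1,\infty)$. The function $r$ is increasing on $[1,\infty)$. Only in Section 3 do we assume
$$v\psi''(v)-\psi'(v)>0\quad\text{for all }v>0, \tag{2.1}$$
which is equivalent to $g'>0$.

The hyperbolic kernel of [7, 19] has $\psi'(v)=v-\phi(v)$, where
$$\phi(v)=\frac{\sinh^2(1)}{\coth^{p-1}(1)}\,\frac{\coth^{p-1}(v)}{\sinh^2(v)},\qquad p\ge2 .$$
The logarithmic kernel has the same form with $\phi(v)=1/v$. In both cases $v\psi''-\psi'=\phi-v\phi'>0$.

### 2.2. The central path

Let $\mathcal L$ be a subspace of the symmetric matrices of order $n$, and let $X^0,S^0\succ0$. We consider
$$(P)\quad\min\{\langle S^0,X\rangle: X\in X^0+\mathcal L,\ X\succeq0\},$$
$$(D)\quad\min\{\langle X^0,S\rangle: S\in S^0+\mathcal L^\perp,\ S\succeq0\}.$$
Every strictly feasible primal-dual pair in standard form can be written in this way. The central path $(X(\nu),S(\nu))$, $\nu>0$, consists of the feasible pairs with $XS=\nu I$.

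**Lemma 2.2.** [2, 8] *As $\nu\to0$, the central path converges to an optimal pair $(X^*,S^*)$. There is $\gamma>0$ such that $\|X(\nu)-X^*\|+\|S(\nu)-S^*\|=O(\nu^\gamma)$.*

For $X,S\succ0$, define $\Sigma=\log\big(\lambda_{\max}(XS)/\lambda_{\min}(XS)\big)$. We need the following standard type of estimate.

**Lemma 2.3.** *Let $X,S,X_c\succ0$ have order $n$. Put $\nu=\langle X,S\rangle/n$ and $S_c=\nu X_c^{-1}$. If $\langle X-X_c,S-S_c\rangle=0$ and $\Sigma\le\Sigma_0$, then*
$$\|X_c^{-1/2}XX_c^{-1/2}-I\|+\|S_c^{-1/2}SS_c^{-1/2}-I\|\le C(n,\Sigma_0)\,\Sigma .$$

*Proof.* After a congruence and a scaling, $X_c=S_c=I$ and $\nu=1$. Then $\operatorname{tr}X+\operatorname{tr}S=2n$. The matrix $\Theta=X^{1/2}SX^{1/2}$ has trace $n$ and satisfies $\Theta\succeq e^{-\Sigma}I$ and $\|\Theta-I\|\le C\Sigma$. Since $\operatorname{tr}S=\langle X^{-1},\Theta\rangle$, both $X$ and $X^{-1}$ are bounded. Hence
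$$c\|X-I\|^2\le\operatorname{tr}(X+X^{-1}-2I)=-\langle X^{-1}-I,\Theta-I\rangle\le C\Sigma\|X-I\| .$$
The argument for $S$ is the same. □

### 2.3. The search direction

Let $W\succ0$ be the NT scaling matrix [13], defined by $WSW=X$, and let $P=W^{-1/2}$. Put
$$V=\frac{PXP}{\sqrt\mu}=\frac{P^{-1}SP^{-1}}{\sqrt\mu},\qquad D_X=\frac{P\Delta XP}{\sqrt\mu},\qquad D_S=\frac{P^{-1}\Delta SP^{-1}}{\sqrt\mu}.$$
The search direction is the unique pair $(\Delta X,\Delta S)\in\mathcal L\times\mathcal L^\perp$ with $D_X+D_S=-\psi'(V)$. Since $V^2=PXSP^{-1}/\mu$, this equation is equivalent to
$$\Delta X+W\Delta SW=-g(XS/\mu)X. \tag{2.2}$$
Equation (2.2) is invariant under the following operations:

- the congruences $(X,S)\mapsto(TXT^T,T^{-T}ST^{-1})$;
- the scalings $(S,\mu)\mapsto(\rho S,\rho\mu)$;
- the exchange of $X$ and $S$.

On a block with $XS=\mu uI$, it reads
$$\Delta X\,S+X\Delta S=-\mu r(u)I. \tag{2.3}$$

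## 3. The algorithm and an upper bound

We study Algorithm 3.1 of [19], without its stopping test.

**Algorithm 3.1.**

*Input:* $\tau>0$, $\theta\in(0,1)$, $\mu=1$, and $(X,S)=(X^0,S^0)$ with $\Psi(V)\le\tau$.

*For* $t=1,2,\dots$ (outer iteration):

1. Set $\mu:=(1-\theta)\mu$.
2. While $\Psi(V)>\tau$ (inner iteration), compute $(\Delta X,\Delta S)$, choose $\alpha>0$, and set $(X,S):=(X+\alpha\Delta X,\,S+\alpha\Delta S)$.

A *run* is an execution in which all iterates are positive definite and every inner loop is finite. The step-sizes are otherwise arbitrary, and they need not decrease $\Psi$.

We write $L_t$ for the number of inner iterations in outer iteration $t$, and $N_t=L_1+\dots+L_t$. The iterate after $N$ inner iterations is $(X^N,S^N)$. Finally, $N(\varepsilon)=N_t$ for the first $t$ with $n(1-\theta)^t<\varepsilon$.

In this section, constants depend on the problem and on $\psi,\theta,\tau$. Let $\Psi_0\ge\tau$ be an upper bound for $\Psi(V/\sqrt{1-\theta})$ on the compact set $\{\Psi(V)\le\tau\}$.

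**Lemma 3.2.** *Assume (2.1). There is $\bar\eta>0$ such that, if $\tau\le\Psi(V)\le\Psi_0$ and $0<\alpha\le\bar\eta$, then the new iterate is positive definite and*
$$\Psi(V_+)\le\Psi(V)-c\alpha,\qquad \Sigma_+\le(1-c\alpha)\Sigma+C\alpha^2 .$$

*Proof.* The matrix $V$ ranges over a compact set of positive definite matrices. The matrices $D_X$ and $D_S$ are bounded, because they are orthogonal and sum to $-\psi'(V)$. Small steps therefore preserve positive definiteness.

The matrix $V_+^2$ is similar to $(V+\alpha D_X)(V+\alpha D_S)$. As a function of $\alpha$, the value $\Psi(V_+)$ has a uniformly bounded second derivative near $0$. Its derivative at $0$ is $-\frac12\|\psi'(V)\|^2\le-c$. This gives the first inequality.

Put $M=V-\frac\alpha2\psi'(V)$ and $E=\frac12(D_X-D_S)$. Then $V_+^2$ is similar to $(M+\alpha E)(M-\alpha E)$. A real unit eigenvector $x$ of this product has the eigenvalue $\|Mx\|^2-\alpha^2\|Ex\|^2$.

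For small $\alpha$, the function $v-\frac\alpha2\psi'(v)$ is positive and increasing on the relevant interval. If $u_{\min}$ and $u_{\max}$ are the extreme eigenvalues of $V^2$, it follows that
$$\Sigma_+\le\Sigma+2\log\frac{1-\alpha g(u_{\max})/2}{1-\alpha g(u_{\min})/2}+C\alpha^2 .$$
Since $g'>0$, we have $g(u_{\max})-g(u_{\min})\ge c\Sigma$. The second inequality follows. □

**Theorem 3.3.** *Assume (2.1), and let every step-size in outer iteration $t$ be $\eta_t\in(0,\bar\eta]$. This defines a run with $L_t\le C/\eta_t$. There is $\kappa_0\in(0,1)$, independent of the $\eta_t$, such that every iterate of outer iteration $t$ satisfies*
$$\|X-X^*\|+\|S-S^*\|\le C\Big(\kappa_0^t+\sum_{i\le t}\kappa_0^{t-i}\eta_i\Big). \tag{3.1}$$
*In particular:*

(i) *For every function $f$ with $f(\varepsilon)\to\infty$ as $\varepsilon\to0$, there is a run with convergent iterates and $N(\varepsilon)\le f(\varepsilon)\log\frac1\varepsilon$ for small $\varepsilon$.*

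(ii) *If $\eta_t=\bar\eta\kappa^t$ with $\kappa_0<\kappa<1$, then $\|X^N-X^*\|+\|S^N-S^*\|=O(1/N)$.*

*Proof.* By Lemma 3.2, we have $\Psi\le\Psi_0$ throughout and $L_t\eta_t\le C$.

The quantity $\|V\|^2=\langle X,S\rangle/\mu$ stays in a compact subset of $(0,\infty)$. An update multiplies it by $1/(1-\theta)$, and a step multiplies it by at least $e^{-C\alpha}$. Hence the step-sizes of any $j$ consecutive outer iterations sum to at least $cj-C$.

Updates do not change $\Sigma$, and the squares of the step-sizes of outer iteration $i$ sum to at most $C\eta_i$. Lemma 3.2 therefore gives
$$\Sigma\le C\Big(e^{-ct}+\sum_{i\le t}e^{-c(t-i)}\eta_i\Big).$$
Now apply Lemmas 2.3 and 2.2 with $X_c=X(\nu)$ and $\nu=\langle X,S\rangle/n\le C(1-\theta)^t$. We obtain (3.1) with $\kappa_0=\max\{e^{-c},(1-\theta)^\gamma\}$.

For (i), let $\eta_t$ decrease to zero sufficiently slowly. For (ii), the right-hand side of (3.1) is $O(\kappa^t)$, while $N\le N_t=O(\kappa^{-t})$. □

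## 4. A lower bound for all step-sizes

In this section, $\psi$ is any kernel function. Unless stated otherwise, constants depend only on $\psi$ and $\theta$.

### 4.1. The problem

Fix positive integers $k$ and $K$. The variable $\mathbf x$ consists of $b_1,b_2,b_3$, $x_1,\dots,x_7$, $w_0,w_1$, $\xi$ and $z$, subject to
$$b_1+b_2+b_3=3,\qquad w_0+w_1=k^2+2 .$$
For $j=1,2,3$, define
$$X_j=[b_j,\ x_j,\ 2x_{2j}],\qquad S_j=[2x_7,\ -x_{7-j},\ x_{7-2j}].$$
Define also
$$X_4=[w_1,k\xi,z]\oplus\xi I_{2k^2}\oplus w_0I_2,\qquad S_4=[z,-k\xi,w_1]\oplus\xi I_{2k^2}\oplus zI_2 .$$
The quadratic terms cancel in the inner products:
$$\sum_{j=1}^3\langle X_j,S_j\rangle=6x_7,\qquad\langle X_4,S_4\rangle=2(k^2+2)z. \tag{4.1}$$

Let $\mathsf X=X_1\oplus\dots\oplus X_4$ and $\mathsf S=S_1\oplus\dots\oplus S_4$. Let $X(\mathbf x)$ consist of $K$ copies of $\mathsf X\oplus\mathsf S$, and let $S(\mathbf x)$ consist of $K$ copies of $\mathsf S\oplus\mathsf X$. Their order is $n=4K(k^2+5)$.

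At the point
$$b_j=1,\quad x_i=\nu^{i/7},\quad w_0=1,\quad w_1=k^2+1,\quad\xi=\sqrt\nu,\quad z=\nu, \tag{4.2}$$
we have $X(\mathbf x)S(\mathbf x)=\nu I$. Let $(X^0,S^0)$ be this pair for $\nu=1$, and let $\mathcal L$ be the direction space of the affine family $X(\mathbf x)$. We call the resulting problem $P(k,K)$. Its data can be taken to be integers.

**Lemma 4.1.** *Every pair $(X(\mathbf x),S(\mathbf x))$ satisfies the linear constraints of $P(k,K)$, and every iterate of Algorithm 3.1 is of this form. The direction is found by solving (2.2) separately for $(b,x)$ on the first three blocks and for $(w,\xi,z)$ on the fourth.*

*Proof.* Let $\mathsf X'$ and $\mathsf S'$ be the linear parts of the affine maps. By (4.1), $\langle\mathsf X'd,\mathsf S'd\rangle=0$ for every direction $d$, separately on the two groups of blocks. By polarization, the direction space of $S(\mathbf x)$ lies in $\mathcal L^\perp$. This proves the first claim.

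On the first three blocks, the map $d\mapsto\mathsf X'd+W(\mathsf S'd)W$ acts between spaces of dimension nine. It is injective by the orthogonality just noted. So (2.2) has a solution there.

On the three summands of the fourth block, the product $X_4S_4/\mu$ is scalar, with the values
$$\pi'=\frac{w_1z-k^2\xi^2}{\mu},\qquad q=\frac{\xi^2}{\mu},\qquad \pi=\frac{w_0z}{\mu}.$$
Thus (2.3) becomes
$$\begin{aligned}w_1\Delta z+z\Delta w_1-2k^2\xi\Delta\xi&=-\mu r(\pi'),\\ 2\xi\Delta\xi&=-\mu r(q),\\ w_0\Delta z+z\Delta w_0&=-\mu r(\pi).\end{aligned} \tag{4.3}$$
Together with $\Delta w_0+\Delta w_1=0$, this system is solvable.

By the symmetry between $X$ and $S$, the same $d$ solves (2.2) on the exchanged copies. The search direction is unique, so it is the one given by $d$. □

By (4.1), the primal objective is a positive combination of $x_7$ and $z$, up to a constant. The optimal set is given by $x=0$, $\xi=z=0$, $b\ge0$ and $w\ge0$. Thus $b$ and $w$ are coordinates on the optimal face. The limit of the central path (4.2) is not strictly complementary.

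From now on we fix one outer iteration of a run. Its iterates are numbered $l=0,\dots,L$, where $l=0$ is the point just after the update of $\mu$. Its step-sizes are $\alpha_l$. We write $\operatorname{osc}$ for the largest difference between two values taken by one of $b_1,b_2,b_3,w_0$ at these iterates.

We also put
$$u=\frac{x_7}{\mu},\qquad\beta_j=b_j-1,\qquad h_i=x_ix_7^{-i/7}-1\quad(1\le i\le6).$$
The vector $(\beta_1,\beta_2,\beta_3,h_1,\dots,h_6)$ is denoted by $h$. Its value at iterate $l$ is written $h^l$.

Let $\bar u=1/(1-\theta)$, and define
$$s(u)=\tfrac17\log(\bar u/u),\qquad\Lambda(s)=1/g(\bar ue^{-7s})\quad(0<s<s(1)).$$
Since $\Lambda$ is unbounded near $s(1)$, it is not the restriction of an entire function. By the identity theorem, there is a compact interval $\mathcal I_0\subset(0,s(1))$ on whose interior $\Lambda$ is not such a restriction either.

Let $\mathcal I_\varrho$ be the closed $\varrho$-neighborhood of $\mathcal I_0$. Fix $\varrho_0\in(0,1)$ and $\underline u\in(1,\bar u)$ such that $\mathcal I_{2\varrho_0}\subset(0,s(\underline u))$.

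### 4.2. Large steps move the iterates

**Lemma 4.2.** *For every $\sigma>0$ there are $k_0,\tau_0,c_0>0$ with the following property. Let $k\ge k_0$, $\tau\le\tau_0K$ and $\operatorname{osc}\le c_0$. Then there is a first index $l^*\ge1$ with $q_{l^*}\le\underline u$, and*
$$|q_0-\bar u|+|u_0-\bar u|+|h^0|+\sum_{l<l^*}\alpha_l^2\le\sigma,\qquad\sum_{l<l^*}\alpha_l\le C, \tag{4.4}$$
*where $C$ is independent of $\sigma$.*

*Proof.* Every eigenvalue of $V$ occurs at least $K$ times. So, whenever $\Psi(V)\le\tau$, the eigenvalues of $V^2$ lie in $[1-\sigma_1,1+\sigma_1]$, where $\sigma_1\to0$ as $\tau_0\to0$. This holds before the update and at the end of the inner loop. Hence $l^*$ exists and is positive when $\tau_0$ is small.

The numbers $q_0,\pi_0,\pi'_0,u_0$ all equal $\bar u+O(\sigma_1)$. Lemma 2.3, applied to the first three blocks with the center (4.2) for $\nu=x_7$, gives $h^0=O(\sigma_1)$.

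Put $\sigma_2=\sigma_1+c_0+k^{-2}$, and take it small. The identity
$$(k^2+2)/w_0=1+(\pi'+k^2q)/\pi$$
gives $w_0=1+O(\sigma_1)$ at $l=0$. Hence $w_0=1+O(\sigma_2)$ throughout. From $\pi'>0$ we get $k^2q<(k^2+2)\pi/w_0$, and therefore
$$q_l\le(1+C\sigma_2)\pi_l\qquad(0\le l\le L). \tag{4.5}$$

By (4.3),
$$\sqrt{q_+}=\sqrt q\,\big(1-\tfrac12\alpha g(q)\big),\qquad q_+=q-\alpha r(q)+\tfrac14\alpha^2qg(q)^2. \tag{4.6}$$
Let $\delta=\alpha\Delta w_0/w_0$, so that $|\delta|\le2c_0$. Then (4.3) also gives
$$\pi_+=\pi(1+\delta)\big(1-\alpha g(\pi)-\delta\big)\le\pi-\alpha r(\pi)+2c_0\alpha|r(\pi)|. \tag{4.7}$$

For $l<l^*$ we have $q_l>\underline u$, and so $\pi_l>1$ by (4.5). Thus $q_l$ and $\pi_l$ decrease up to the index $l^*$, and they lie in $[1,2\bar u]$ for $l<l^*$. The first equation of (4.6) gives $\sqrt{q_l}-\sqrt{q_{l+1}}\ge c\alpha_l$. This proves $\sum_{l<l^*}\alpha_l\le C$.

The function $r$ is increasing and Lipschitz on $[1,2\bar u]$. So (4.5) gives $r(q_l)-r(\pi_l)\le C\sigma_2$ for $l<l^*$. Subtracting (4.7) from (4.6), we find
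$$q_{l+1}-\pi_{l+1}\ge q_l-\pi_l+c\alpha_l^2-C\sigma_2\alpha_l .$$
Sum over $l<l^*$ and use (4.5) at $l^*$. The result is $\sum_{l<l^*}\alpha_l^2\le C\sigma_2$. It remains to choose $\sigma_2$ small enough. □

### 4.3. Small steps move the iterates

Subscripts $j-1$ are read cyclically in $\{1,2,3\}$. Define the linear function $G(h)=(F,R,Z)\in\mathbb R^9$ by
$$\begin{aligned}F_j&=2\beta_j-\beta_{j-1},\\ R_j&=\beta_j-h_{2j}-h_{7-2j},\\ Z_j&=j\,(2h_j-2h_{7-j}-h_{2j}+h_{7-2j}-\beta_j).\end{aligned}$$
Note that $F_1+F_2+F_3=0$. Define a linear map $M$ and a vector $\mathbf a$ by
$$M(F,R,Z)=\big(Z_{j-1}-Z_j,\ -Z_j,\ j^2R_j\big)_{j=1,2,3},\qquad\mathbf a=\big(0,\,(5,6,3),\,0\big).$$

**Lemma 4.3.** *The map $G$ is injective. For $u$ in a compact subset of $(1,\infty)$ and for small $|h|$ and $\alpha$, one inner iteration gives*
$$u_+=u\big(1-\alpha g(u)+O(\alpha|h|^2)\big)$$
*and*
$$G_+=G-\alpha ug'(u)G+\tfrac17\alpha g(u)MG-\tfrac2{49}\alpha^2g(u)^2\mathbf a+O(\alpha|h|^2+\alpha^2|h|+\alpha^3).$$

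*Proof.* The substitution $x_i\mapsto\rho^{i/7}x_i$, $\mu\mapsto\rho\mu$ is a combination of the invariances of (2.2), and it preserves $h$ and $u$. So we may assume $x_7=1$ and $\mu=1/u$.

Let $T=\begin{pmatrix}1&0\\1&1\end{pmatrix}$. Replace $X_j$ by $T^{-1}X_jT^{-T}$ and $S_j$ by $T^TS_jT$. Then $X_j=I+\hat X_j$ and $S_j=I+\hat S_j$, where
$$\hat X_j=[\beta_j,\ h_j-\beta_j,\ \beta_j-2h_j+2h_{2j}],$$
$$\hat S_j=[h_{7-2j}-2h_{7-j},\ h_{7-2j}-h_{7-j},\ h_{7-2j}].$$

For a direction $d$, let $Y_j(d)$ be the sum of the induced changes of $X_j$ and $S_j$. As in Lemma 4.1, the map $Y=(Y_1,Y_2,Y_3)$ is an isomorphism. By (4.1), $\sum_j\operatorname{tr}Y_j(d)=6d_7$, where $d_7$ is the $x_7$-component of $d$.

Regard $h$ as a direction with $d_7=0$, and write
$$Y_j(h)=\hat X_j+\hat S_j=[A_j+B_j,\ E_j,\ A_j-B_j].$$
The pairs $\{2j,7-2j\}$ for $j=1,2,3$ are $\{2,5\}$, $\{4,3\}$ and $\{6,1\}$. Using this, direct substitution gives
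$$R_j=B_j-E_j,\qquad Z_j=j(B_j+E_j),\qquad F_j=A_j+R_j-R_{j-1}. \tag{4.8}$$
In particular, $G$ is injective.

We now expand (2.2) on block $j$, omitting the subscript and writing $Y=Y_j(h)$. We have $W=I+\frac12(\hat X-\hat S)+O(|h|^2)$. The right-hand side of (2.2) is
$$-g(u)X-ug'(u)Y+O(|h|^2).$$

Let $d^*$ be the direction with $b$-components $0$ and $x_i$-components $\frac i7x_i$. It induces the changes
$$\dot X=\Gamma X+X\Gamma^T,\qquad\dot S=S-\Gamma^TS-S\Gamma,\qquad\text{where }\Gamma=\frac j7\begin{pmatrix}0&0\\1&1\end{pmatrix}.$$
Put $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$, so that $\Gamma-\Gamma^T=\frac j7J$. Since $WSW=X$,
$$\begin{aligned}\dot X+W\dot SW-X&=(\Gamma-W\Gamma^TW^{-1})X+X(\Gamma^T-W^{-1}\Gamma W)\\&=\tfrac j{14}(JY-YJ)+O(|h|^2).\end{aligned}$$
Hence the search direction is $-g(u)d^*+\tilde d$, where $\tilde d=O(|h|)$ and
$$Y_j(\tilde d)=-ug'(u)Y_j(h)+g(u)\tfrac j{14}\big(JY_j(h)-Y_j(h)J\big)+O(|h|^2). \tag{4.9}$$
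Taking traces and summing over $j$ gives $\tilde d_7=O(|h|^2)$. This proves the formula for $u_+$.

The map $Y_j\mapsto\frac j{14}(JY_j-Y_jJ)$ sends $(A_j,B_j,E_j)$ to $\frac j7(0,-E_j,B_j)$. By (4.8), it acts on $G$ as $\frac17M$.

Finally, we renormalize by the new value of $x_7$, using
$$(1-\gamma y)(1-y)^{-\gamma}=1+\tfrac12\gamma(1-\gamma)y^2+O(y^3)$$
with $\gamma=i/7$ and $y=\alpha g(u)$. This gives
$$h_+=h+\alpha\tilde d+\tfrac12\alpha^2g(u)^2\chi+O(\alpha|h|^2+\alpha^2|h|+\alpha^3).$$
Here $\chi$ has $\beta$-components $0$ and $h_i$-components $i(7-i)/49$. Since $G(\chi)=-\frac4{49}\mathbf a$, the formula for $G_+$ follows from (4.9). □

The step-size provides one control, while the coordinates $b$ provide two outputs. The next lemma shows that the control cannot hold both outputs still.

**Lemma 4.4.** *There is $\sigma>0$ such that (4.4) implies the existence of a set $\mathcal S$ of inner iterations with*
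$$\sum_{l\in\mathcal S}\alpha_l\ge c,\qquad\sum_{l\in\mathcal S}\alpha_l^2\le C\operatorname{osc}.$$

*Proof. Step 1: a linear differential equation.* Put $\zeta_l=|h^l|+|u_l-q_l|$. As long as $\zeta_l$ is small, Lemma 4.3 and (4.6) give
$$\zeta_{l+1}\le(1+C\alpha_l)\zeta_l+C\alpha_l^2 .$$
By (4.4) and induction, $\zeta_l\le C\sigma$ for $l\le l^*$. So, for small $\sigma$, the $u_l$ stay in a fixed compact subset of $(1,\infty)$. The points $s_l=s(u_l)$ satisfy
$$s_{l+1}-s_l=\tfrac17\alpha_lg(u_l)\big(1+O(\alpha_l+|h^l|^2)\big),$$
and $\mathcal I_{2\varrho_0}\subset(s_0,s_{l^*})$. Moreover,
$$g(u_{l+1})=g(u_l)\big(1-\alpha_lu_lg'(u_l)+O(\alpha_l^2+\alpha_l|h^l|^2)\big).$$
Consequently, division by $g(u_l)$ removes the term containing $g'$ from Lemma 4.3.

Define
$$H(s)=e^{(s-s_l)M}\,G(h^l)/g(u_l)\qquad(s_l\le s<s_{l+1}).$$
In the sense of distributions on $(s_0,s_{l^*})$,
$$H'=MH-\mathbf a\,m+\mathcal E. \tag{4.10}$$
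Here $m$ is the positive measure with mass $\frac2{49}\alpha_l^2g(u_l)$ at $s_{l+1}$. The vector measure $\mathcal E$ has mass $O(\alpha_l|h^l|^2+\alpha_l^2|h^l|+\alpha_l^3)$ at $s_{l+1}$.

For $0\le\varrho\le2\varrho_0$, let $\mathcal S_\varrho$ be the set of $l$ for which $[s_l,s_{l+1}]$ meets $\mathcal I_\varrho$. Put
$$e(\varrho)=\max_{l\in\mathcal S_\varrho}|h^l|+\sum_{l\in\mathcal S_\varrho}\alpha_l^2,\qquad\Theta(\varrho)=\operatorname{osc}+e(\varrho)^{3/2}.$$
Then $e$ is nondecreasing and $0<e(\varrho)\le C\sigma$.

From here on, $F,R,Z$ denote the components of $H(s)$, and $\bar F$ denotes the $F$-part of $G(h^0)$. The $F$-part of $G(h^l)$ depends only on $b$, so it equals $\bar F+O(\operatorname{osc})$. On $[s_l,s_{l+1})$ we therefore have
$$F=\bar F\Lambda+O(\operatorname{osc}+\alpha_l|h^l|).$$
Since $\alpha_l\le e(\varrho)^{1/2}$ for $l\in\mathcal S_\varrho$, it follows that
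$$\sup_{\mathcal I_\varrho}|F-\bar F\Lambda|+|\mathcal E|(\mathcal I_\varrho)\le C\,\Theta(\varrho). \tag{4.11}$$

*Step 2: elimination.* Let $D=d/ds$. We write $\equiv$ for equality up to a fixed constant-coefficient differential operator applied to $\mathcal E$. By (4.10),
$$Z_2\equiv Z_1-DF_2,\qquad Z_3\equiv Z_1+DF_1,\qquad j^2R_j\equiv DZ_j. \tag{4.12}$$
Put $U_1=(D^2+9)DF_1$ and $U_2=(D^2+4)DF_2$. The equations for $R_1,R_2,R_3$ in (4.10) become
$$\begin{aligned}(D^2+1)Z_1+5m&\equiv0,\\ (D^2+4)Z_1+24m&\equiv U_2,\\ (D^2+9)Z_1+27m&\equiv-U_1 .\end{aligned}$$
Subtracting the first equation from the other two and solving, we obtain
$$86\,m\equiv3U_1+8U_2,\qquad86\,Z_1\equiv-19U_1-22U_2. \tag{4.13}$$
Substitution into the first equation gives
$$P_1(D)F_1+P_2(D)F_2\equiv0, \tag{4.14}$$
where
$$P_1=D(19D^2+4)(D^2+9),\qquad P_2=D(22D^2-18)(D^2+4).$$
By (4.12) and (4.13), both $m$ and $H$ are obtained from $(F,\mathcal E)$ by constant-coefficient differential operators. The operator giving $m$ has order at most three.

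*Step 3: a local estimate.* The polynomials $P_1$ and $P_2$ are linearly independent. A solution of a nonzero homogeneous constant-coefficient equation extends to an entire function. By the choice of $\mathcal I_0$, the distributions $P_1(D)\Lambda$ and $P_2(D)\Lambda$ are therefore linearly independent on the interior of $\mathcal I_0$.

Choose two fixed test functions dual to these distributions. Applying them to (4.14) and using (4.11), we get $|\bar F_1|+|\bar F_2|\le C\Theta(0)$. Since $\bar F_3=-\bar F_1-\bar F_2$, we conclude that
$$\sup_{\mathcal I_\varrho}|F|+|\mathcal E|(\mathcal I_\varrho)\le C\,\Theta(\varrho). \tag{4.15}$$

We claim that, for $0\le\varrho'<\varrho\le2\varrho_0$,
$$e(\varrho')\le C(\varrho-\varrho')^{-3}\,\Theta(\varrho). \tag{4.16}$$
Put $\Delta=\varrho-\varrho'$ and $\mathcal J=\mathcal I_{\varrho'+\Delta/2}$. Test the first relation in (4.13) with a nonnegative cutoff that equals $1$ on $\mathcal J$, is supported in $\mathcal I_\varrho$, and has $i$-th derivative $O(\Delta^{-i})$. Positivity of $m$ and (4.15) give
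$$m(\mathcal J)\le C\Delta^{-3}\Theta(\varrho).$$

Next, fix a test function $\varphi$ on $\mathcal I_0$ with integral $1$. For $s\in\mathcal J$, variation of constants in (4.10) gives
$$H(s)=\int\varphi(s')e^{(s-s')M}H(s')\,ds'+O\big(m(\mathcal J)+|\mathcal E|(\mathcal J)\big).$$
The integral is $O(\Theta(\varrho))$ by Step 2 and (4.15). Thus $\sup_{\mathcal J}|H|\le C\Delta^{-3}\Theta(\varrho)$.

If all intervals $[s_l,s_{l+1}]$ with $l\in\mathcal S_{\varrho'}$ have length at most $\Delta/2$, they lie in $\mathcal J$. Then (4.16) follows from the last two bounds and the injectivity of $G$. Otherwise $e(\varrho)\ge c\Delta^2$, and so
$$e(\varrho')\le e(\varrho)\le C\Delta^{-1}e(\varrho)^{3/2}.$$
This proves (4.16) in both cases.

*Step 4: removing the nonlinear term.* Suppose that $e(\varrho_0)^{3/2}>\operatorname{osc}$, and put $e_i=e\big(\varrho_0(1+2^{-i})\big)$. Then (4.16) gives
$$e_{i+1}\le Q^{i+1}e_i^{3/2}$$
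for a constant $Q\ge2$. Choose $\sigma$ so small that $e_0\le Q^{-6}$. By induction, $e_i\le Q^{-2i-6}$. This contradicts $e_i\ge e(\varrho_0)>0$.

Hence $\Theta(\varrho_0)\le2\operatorname{osc}$. One more application of (4.16) gives $e(0)\le C\operatorname{osc}$.

Take $\mathcal S=\mathcal S_0$. The corresponding intervals cover $\mathcal I_0$ and have lengths $O(\alpha_l)$. Therefore $\sum_{l\in\mathcal S}\alpha_l\ge c$. □

### 4.4. The main result

**Theorem 4.5.** *Let $\psi$ be a kernel function and $\theta\in(0,1)$. There are $k_0,\tau_0,c>0$, depending only on $\psi$ and $\theta$, with the following property. Let $k\ge k_0$, $K\ge1$ and $0<\tau\le\tau_0K$. In every run of Algorithm 3.1 on $P(k,K)$, every outer iteration $t$ has $L_t\ge1$ and satisfies*
$$\max_{N_{t-1}\le N,N'\le N_t}\|X^N-X^{N'}\|\ \ge\ c\max\Big\{\frac1{L_t},\ \min\{1,\alpha_{\min}\}\Big\}, \tag{4.17}$$
*where $\alpha_{\min}$ is the smallest step-size of that outer iteration. Consequently:*

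(i) *If $X^N$ converges, then $L_t\to\infty$ and $N(\varepsilon)/\log\frac1\varepsilon\to\infty$.*

(ii) *For every matrix $\bar X$, we have $\limsup_{N\to\infty}N\|X^N-\bar X\|>0$.*

*Proof.* Take $\sigma$ from Lemma 4.4, and then take $k_0,\tau_0,c_0$ from Lemma 4.2. After each update we have $q>\underline u$, whereas $q\le\underline u$ at the end of the inner loop. So $L_t\ge1$.

The variables $b_j$ and $w_0$ are entries of $X$, so the left-hand side of (4.17) is at least $\operatorname{osc}$. If $\operatorname{osc}>c_0$, then (4.17) holds. Otherwise both lemmas apply, and the Cauchy–Schwarz inequality gives
$$C\operatorname{osc}\ \ge\ \sum_{l\in\mathcal S}\alpha_l^2\ \ge\ \max\Big\{\frac1{L_t}\Big(\sum_{l\in\mathcal S}\alpha_l\Big)^2,\ \alpha_{\min}\sum_{l\in\mathcal S}\alpha_l\Big\}.$$
This proves (4.17).

Statement (i) follows, because accuracy $\varepsilon$ requires at least $c\log\frac1\varepsilon$ outer iterations.

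For (ii), we may assume $X^N\to\bar X$. By (4.17), some $N\in[N_{t-1},N_t]$ satisfies $\|X^N-\bar X\|\ge c/(2L_t)$. This proves (ii) if $L_t/N_{t-1}$ is bounded along a subsequence.

Otherwise $N_t/N_{t-1}\to\infty$, and so $N_t(1-\theta)^t\to\infty$. At the end of outer iteration $t$, the entry $x_7$ of $X^{N_t}$ equals $u(1-\theta)^t$ with $u$ close to $1$. The corresponding entry of $\bar X$ is zero. Hence $N_t\|X^{N_t}-\bar X\|\to\infty$. □

For $k=k_0$, the condition $\tau\le\tau_0K$ has the form $\tau\le c(\psi,\theta)n$. It holds for any fixed $\tau$ once $K$ is large.

**Corollary 4.6.** *Let $\psi$ be the hyperbolic kernel with a fixed $p\ge2$, and let $\theta\in(0,1)$ and $\tau\ge1$. Take $k\ge k_0$ and $K\ge\tau/\tau_0$. Then the iterates on $P(k,K)$ do not converge under the default step-size of [19], or under any rule that decreases $\Psi$ at least as much, such as exact line search. A constant step-size either fails to produce a run or produces divergent iterates.*

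*Proof.* For the first group of rules, $L_t$ is bounded independently of $t$ by [19, Theorem 3.8 and Lemma 3.10]. Apply Theorem 4.5(i). For a constant step-size, apply (4.17). □

The last assertion includes the values $p=6$, $\theta=0.6$, $\tau=2.5$ and $\alpha=0.5$ used in the experiments of [19].

## 5. Conclusions

For a fixed kernel satisfying (2.1), a fixed update parameter, and thresholds $\tau\le c(\psi,\theta)n$, the best rate at which step-sizes can force the iterates to converge is $1/N$ in the worst case. Convergence of the iterates is then incompatible, on some problems, with $O(\log\frac1\varepsilon)$ iterations. It is compatible, on every strictly feasible pair, with any bound that is larger by a factor tending to infinity.

The lower bound has the following limits:

- It concerns all inner iterates, and it makes no claim about the subsequence at the ends of the outer iterations.
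- It uses a common primal and dual step-size.
- Its problems are not strictly complementary.
- Its constants depend on $\psi$ and $\theta$ and have not been computed, so the choice $p=\Theta(\log n)$ is not covered.

It remains open whether the same rate is optimal for larger thresholds or for separate primal and dual step-sizes.

## References

[1] Y. Q. Bai, M. El Ghami, C. Roos, A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization, SIAM J. Optim. 15 (2004), 101-128.

[2] S. Basu, A. Mohammad-Nezhad, On the central path of semidefinite optimization: degree and worst-case convergence rate, SIAM J. Appl. Algebra Geom. 6 (2022), 299-318.

[3] J. F. Bonnans, C. C. Gonzaga, Convergence of interior point algorithms for the monotone linear complementarity problem, Math. Oper. Res. 21 (1996), 1-25.

[4] A. Deza, E. Nematollahi, T. Terlaky, How good are interior point methods? Klee-Minty cubes tighten iteration-complexity bounds, Math. Program. 113 (2008), 1-14.

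[5] E. Giusti, Direct Methods in the Calculus of Variations, World Scientific, Singapore, 2003.

[6] C. C. Gonzaga, R. A. Tapia, On the convergence of the Mizuno-Todd-Ye algorithm to the analytic center of the solution set, SIAM J. Optim. 7 (1997), 47-65.

[7] S. Guerdouh, W. Chikouche, I. Touil, An efficient primal-dual interior point algorithm for linear optimization problems based on a novel parameterized kernel function with a hyperbolic barrier term, HAL Id: halshs-03228790, 2021.

[8] M. Halická, E. de Klerk, C. Roos, On the convergence of the central path in semidefinite optimization, SIAM J. Optim. 12 (2002), 1090-1099.

[9] M. L. J. Hautus, Strong detectability and observers, Linear Algebra Appl. 50 (1983), 353-368.

[10] Z.-Q. Luo, J. F. Sturm, S. Zhang, Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming, SIAM J. Optim. 8 (1998), 59-81.

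[11] A. Mohammad-Nezhad, P. Sampourmahani, T. Terlaky, Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization, arXiv:2611.07080, 2026.

[12] R. D. C. Monteiro, S. J. Wright, Local convergence of interior-point algorithms for degenerate monotone LCP, Comput. Optim. Appl. 3 (1994), 131-155.

[13] Y. E. Nesterov, M. J. Todd, Primal-dual interior-point methods for self-scaled cones, SIAM J. Optim. 8 (1998), 324-364.

[14] J. Peng, C. Roos, T. Terlaky, Self-regular functions and new search directions for linear and semidefinite optimization, Math. Program. 93 (2002), 129-171.

[15] J. F. Sturm, Error bounds for linear matrix inequalities, SIAM J. Optim. 10 (2000), 1228-1248.

[16] R. A. Tapia, Y. Zhang, Y. Ye, On the convergence of the iteration sequence in primal-dual interior-point methods, Math. Program. 68 (1995), 141-154.

[17] M. J. Todd, Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, Ann. Oper. Res. 62 (1996), 233-252.

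[18] G. Q. Wang, Y. Q. Bai, C. Roos, Primal-dual interior-point algorithms for semidefinite optimization based on a simple kernel function, J. Math. Model. Algorithms 4 (2005), 409-433.

[19] Z. Wu, M. Zhang, A new primal-dual interior point method for semidefinite optimization based on a hyperbolic kernel function, J. Nonlinear Funct. Anal. 2025 (2025), 21.
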